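# Instance-Optimal Kernel-Based Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonparametric change-point tests summarize a kernel or distance matrix by a few statistics, and further statistics are added whenever an overlooked type of change is found. We ask whether one test can match the best statistic for whichever change is present. We show that the generalized kernel statistic of Song and Chen is the first member of a hierarchy, $\mathrm{GKCP}_D$, that does so for polynomials of degree $D$ in the matrix entries. If such a polynomial, designed with knowledge of the two distributions, separates the change from the null hypothesis with $m$ observations, then $\mathrm{GKCP}_D$ detects it with $C_Dm$ observations. This holds for every kernel, every sample space and every pair of distributions. The constant depends only on $D$ and the error probabilities, and its growth $D^{\Theta(D)}$ cannot be avoided by any test. We also obtain a finite-sample $p$-value bound and an exact confidence set for the change-point with a similar guarantee. Each level of the hierarchy can improve on the preceding degree by an unbounded factor. In a high-dimensional Gaussian factor model, the second level is rate-optimal among all distance-based tests, while sums of pairwise kernel values are not, whatever kernels are used.

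**Index Terms**—Kernel methods; Permutation null distribution; Instance optimality; Scan statistics; Low-degree polynomials; High-dimensional data.

## I. Introduction

Sequences of high-dimensional vectors, images and networks are now routine, and a basic question about such a sequence is whether its distribution stays the same. Let $y_1,\dots,y_n$ be independent observations in a measurable space. We test
$$H_0:\ y_1,\dots,y_n \text{ have a common distribution}$$
against
$$H_1:\ y_i\sim F_0 \text{ for } i\le\tau,\qquad y_i\sim F_1 \text{ for } i>\tau,$$
where $F_0\neq F_1$ and $\tau$ are unknown. Most nonparametric methods for this problem see the data only through a matrix of pairwise comparisons, such as kernel values [1]–[3], interpoint distances [4], or a similarity graph [5].

### A. Existing kernel methods and their limitations

The classical summary of a kernel matrix is the maximum mean discrepancy (MMD) [2]. Song and Chen [1], [6], building on a phenomenon found for graphs [7], [8], observed that MMD can miss scale changes in high dimensions. Their statistic GKCP keeps the two within-segment kernel averages separate and takes their Mahalanobis distance under the permutation null distribution.

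Other weaknesses have been found since. With the usual bandwidth, MMD needs very large samples to see higher moments in high dimensions [9]. This has motivated combinations of several kernels or graphs [10]–[12]. These methods still use weighted sums of single matrix entries, although a distance matrix can carry information that is absent from its entrywise distributions [13].

Existing optimality results do not say when enough statistics have been added. Minimax theorems such as [14], [15] concern the worst case over a smoothness class. The maximality property in [12] compares a test with linear combinations of the graphs supplied to it. Neither excludes that, for the distributions at hand, another function of the same matrix needs far fewer observations.

### B. Our contribution

We compare a test with an oracle that knows $F_0$, $F_1$ and $\tau$, and may use any polynomial of degree $D$ in the matrix entries. We construct a permutation scan statistic $\mathrm{GKCP}_D$, with $\mathrm{GKCP}_1=\mathrm{GKCP}$, and prove the following.

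1. The scan has a closed-form $p$-value bound that is valid for every matrix (Theorem 1).
2. It needs at most a constant multiple of the oracle's sample size, for every kernel and every pair of distributions (Theorem 2). There are no dimension, smoothness or spectral conditions.
3. An exact confidence set for $\tau$ matches the oracle's resolution up to logarithmic factors (Theorem 3).
4. Adding pairwise kernels cannot replace the higher levels, and no level can be omitted (Theorems 4 and 5).
5. The constant grows like $D^{\Theta(D)}$, and this is necessary (Theorem 6).

The closest result of this kind that we know is competitive closeness testing for discrete data [16]. There, one test needs about $m^{3/2}$ observations whenever some test that ignores the names of the symbols needs $m$. That setting corresponds to the single kernel $I_{x=y}$. We treat all kernels and lose only a constant factor, against a restricted class of competitors.

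Several ingredients are borrowed. The polynomial benchmark comes from the low-degree literature [17], [18], where reducing a polynomial to subgraph counts by symmetry is standard; see, for example, [19]. That literature ordinarily compares specified null and alternative laws, whereas our test knows neither. Theorem 1 uses the orthogonal decomposition for finite populations [20]. Its components of orders one and two, and their martingale structure, appear in [1] and [12], respectively. The testing lower bounds use Ingster's second-moment method [21].

Section II defines the statistics and Section III controls their type I error. Section IV gives the optimality theorems. Section V shows that the hierarchy and its cost are necessary, and Section VI concludes. Proofs are in the appendices.

## II. New Scan Statistics

A *kernel* is any symmetric measurable real function $k$; the squared Euclidean distance is allowed. We write $K_{ij}=k(y_i,y_j)$ and use only entries with $i\ne j$. For a permutation $\pi$, let $K^\pi_{ij}=K_{\pi(i)\pi(j)}$.

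Some results hold for every *equivariant* symmetric matrix, meaning that reordering the observations by $\pi$ turns $K$ into $K^\pi$. Examples are the Gaussian kernel with the median heuristic and similarity graphs built without using the time order.

We write $\mathsf{pr}$ and $\mathsf E$ for probability and expectation over a uniform permutation, given the data. The symbols $\mathbb P$ and $\mathbb E$ include the randomness of the data. The letters $c,C$ denote positive absolute constants.

### A. Scan statistics for the single change-point alternative

Fix $D\ge1$. A *pattern* $G$ is a loopless multigraph with between $1$ and $D$ edges and no isolated vertices, in which each vertex is colored "before" or "after". Isomorphic patterns are identified. For a split $t$, the count of $G$ is
$$N_G(t)=\sum_{\varphi}\ \prod_{uv\in E(G)}K_{\varphi(u)\varphi(v)}.$$
The sum is over injective maps from the vertices of $G$ to $\{1,\dots,n\}$ that send the first color to positions $\le t$ and the second to positions $>t$.

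Let $N(t)$ be the vector of all counts, $\Sigma_t$ its permutation covariance matrix, and $\Sigma_t^+$ the pseudoinverse. Define
$$\mathrm{GKCP}_D(t)=\{N(t)-\mathsf EN(t)\}^T\,\Sigma_t^{+}\,\{N(t)-\mathsf EN(t)\}.$$
The scan statistic is its maximum over $n_0\le t\le n-n_0$. By default, $n_0=\lceil n/20\rceil$.

Let $V_t$ be the span of the constant $1$ and the counts, viewed as polynomials in $K$. Expansion in an orthonormal basis gives
$$1+\mathrm{GKCP}_D(t)=\max_{g\in V_t}\frac{g(K)^2}{\mathsf E\,g(K^\pi)^2},\tag{1}$$
with $0/0=0$.

For $D=1$, the counts are the two within-segment sums and the between-segment sum. A fixed combination of them is permutation invariant, so $\mathrm{GKCP}_1$ is the statistic of [1].

*Remark 1.* For fixed $D$, the statistic is computable in polynomial time. Indeed, the permutation moments of order two are combinations of uncolored counts with at most $2D$ edges. For $D=2$, the shapes are an edge, a double edge, a path of two edges, and two disjoint edges. They give 18 patterns and at most 14 degrees of freedom. Cumulative row sums yield all these counts for all $t$ in $O(n^2)$ operations. The covariances need one further $O(n^3)$ computation, because multigraphs with four edges have treewidth at most two.

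### B. Scan statistics on a window

To locate the change, we also use windows $W=(s,s+\ell]$. A split $t$ divides the sequence into four parts:
$$(0,s],\qquad (s,t],\qquad (t,s+\ell],\qquad (s+\ell,n].$$
We now use patterns with four colors, one for each part, and permute only the positions in $W$. The definition of $\mathrm{GKCP}_D(t)$ and identity (1) are unchanged. Put
$$S_W=\max_{n_0\le t-s\le \ell-n_0}\mathrm{GKCP}_D(t).$$
Section II-A is the case $W=(0,n]$.

Let $M_D$ be the number of four-colored patterns. Each can be drawn on $2D$ labeled vertices, so
$$M_D\le 4^{2D}\binom{2D^2}{D}\le(32eD)^D.\tag{2}$$
This bound involves neither $n$ nor the dimension of the data.

## III. Analytical $p$-Value Bound and Fast Test

**Theorem 1.** *For every symmetric matrix, every window with $2D\le n_0\le\ell/2$, and every $b>0$,*
$$\mathsf{pr}(S_W\ge b)\le\frac Bb,\qquad B=32D^4M_D\log(e\ell/n_0).$$

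The proof is in Appendix A. We assume $2D\le n_0\le\ell/2$ from now on.

If $K$ is equivariant and the observations in $W$ are identically distributed, then $K^\pi$ has the same law as $K$. The permutation $p$-value of $S_W$ is therefore valid, and by Theorem 1 it is at most $B/S_W$.

This gives two tests of level $\alpha$. The permutation test rejects when its $p$-value is at most $\alpha$. The fast test rejects when $S_W\ge B/\alpha$ and needs no resampling. Our power bounds are proved for the fast test, so they hold for both.

## IV. Performance of the New Tests

### A. The benchmark

**Definition 1.** A statistic $f$ *separates two laws with ratio* $\rho>0$ if it has finite variances and different means under them, and
$$|\mathbb E_1f-\mathbb E_0f|\ge\rho\,\max\{\mathrm{sd}_0(f),\mathrm{sd}_1(f)\}.$$
When $\rho=1$, we say simply that $f$ *separates* them.

This is the usual notion of separation [18]. By Chebyshev's inequality, thresholding $f$ gives both error probabilities at most $4/\rho^2$.

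For $0<\theta<1$, let $F_\theta=\theta F_0+(1-\theta)F_1$ be the pooled distribution. Define $m_D(F_0,F_1,\theta)$ as the least $p+q$ for which some polynomial of degree at most $D$ in the kernel matrix separates
$$F_0^{p}\times F_1^{q}\qquad\text{from}\qquad F_\theta^{p+q}.\tag{3}$$

The benchmark is generous to the competitor. Its coefficients may depend on $F_0,F_1,\theta$ and the true split. It faces only the single null law in (3), while a nonparametric test must be valid under all null laws. The class contains MMD with the given kernel. For squared distances, it contains the mean statistic of Chen and Qin [22] at degree one and the covariance statistic of Li and Chen [23] at degree two.

### B. Detection

**Theorem 2.** *Let $H_1$ hold with $n_0\le\tau\le n-n_0$. Let $\alpha,\beta\in(0,1)$, $\theta=\tau/n$, and let $B$ be as in Theorem 1 with $\ell=n$.*

*(i) Let $K$ be equivariant. If some polynomial of degree at most $D$ separates the law of $K$ from the law of $K^\pi$ with ratio $\rho$, then the level-$\alpha$ test has power at least $1-5B/(\alpha\rho^2)$.*

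*(ii) Let $K$ come from a fixed kernel. Suppose that some polynomial of degree at most $D$ separates the laws in (3) with ratio $\rho$. Put $L=\lceil15B/(\alpha\beta\rho^2)\rceil$. If $\tau\ge2Lp$ and $n-\tau\ge2Lq$, then the power is at least $1-\beta$.*

*In particular, with a fixed kernel and the default $n_0$, the power is at least $1-\beta$ whenever*
$$n\ \ge\ \frac{(CD)^D}{\alpha\beta}\;m_D(F_0,F_1,\tau/n).\tag{4}$$

The proof is in Appendix B. By (i), for fixed $D$ and the default $n_0$, the test is consistent along any sequence of problems in which some degree-$D$ polynomial has $\rho\to\infty$. No increase in sample size is needed. By (ii), even a constant ratio can be turned into high power at a constant cost. Thus no statistic of degree $D$ can reveal a type of change for which $\mathrm{GKCP}_D$ has a worse rate.

*Remark 2.* To use $J$ kernels together, label each edge by a kernel. Theorems 1–3 then hold, with the same proofs, with $J^DM_D$ in place of $M_D$. The degree need not be chosen either. Running degree $D$ at level $\alpha/\{D(D+1)\}$, for each $D\le n_0/2$, gives one test that satisfies (4) for all $D$, with a larger $C$.

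### C. Locating the change-point

Consider all windows $(s,s+\ell]\subset(0,n]$ for which $\ell$ is a power of two, $8D\le\ell\le n/40$, and $s$ is a multiple of $\ell/2$. Scan each with $n_0=\ell/4$, and *flag* it if the test rejects at level $\alpha/(400\log_2n)$.

Discard a candidate change-point $t$ if some flagged window has $t\notin(s,s+\ell)$ and lies within distance $80\ell$ of $t$. Let $\mathcal C$ be the set of remaining candidates.

**Theorem 3.** *Under $H_1$, for every equivariant matrix, $\mathbb P(\tau\in\mathcal C)\ge1-\alpha$.*

*Suppose further that $K$ comes from a fixed kernel and that $n/20\le\tau\le19n/20$. Put $L=\lceil CD^4M_D(\log n)^2/(\alpha\beta)\rceil$. Let $a,b\ge0$ and $h\ge1$ be integers, each at most $n/(320L)$. Suppose that, for each $\theta\in[1/4,3/4]$, some polynomial of degree at most $D$ separates*
$$F_0^{a+h}\times F_1^{h+b}\qquad\text{from}\qquad F_0^a\times F_\theta^{2h}\times F_1^b.$$
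*Then, with probability at least $1-\beta$, every $t\in\mathcal C$ satisfies $|t-\tau|<8Lh$.*

The proof is in Appendix B. Here the oracle receives $a+b$ correctly labeled observations and must recognize the order of the $2h$ observations around the change. The confidence set adapts to the smallest such $h$ without knowing $a$, $b$ or $h$.

## V. Necessity of the Hierarchy

In this section, the data are Euclidean and $k(x,y)=\|x-y\|^2$.

### A. Pairwise statistics in a factor model

Let $d\ge2$, let $v\in\mathbb R^d$ be a unit vector, and take
$$F_0=N_d(0,\Sigma),\qquad F_1=N_d(\mu,\Sigma),\qquad\Sigma=I+(\sigma^2-1)vv^T,$$
where $\mu\perp v$, $0<\|\mu\|\le1$ and $\sigma^2\ge2\sqrt d$. Put $m_*=\sqrt d/\|\mu\|^2$.

**Theorem 4.** *In this model, for every $\theta\in(0,1)$:*

*(i) $m_2(F_0,F_1,\theta)\le Cm_*$. Hence $\mathrm{GKCP}_2$ with the default scan range has power at least $1-\beta$ when $n\ge Cm_*/(\alpha\beta)$ and $\tau$ is in that range.*

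*(ii) Every level-$\alpha$ test based on interpoint distances has power at most $\alpha+n/m_*$.*

*(iii) If a statistic $\sum_{i<j}\phi_{ij}(\|y_i-y_j\|^2)$, with arbitrary square-integrable terms, separates the laws in (3), then*
$$p+q\ge c\,m_*\,(\sigma^2/\sqrt d)^{1/6}.$$

The proof is in Appendix C. Part (iii) covers every linear combination of the within- and between-segment sums of any number of fixed radial kernels. These statistics lose a power of $d$ when $\sigma^2\asymp d$, and an unbounded factor as $\sigma\to\infty$. Tests designed to remove strong factors are known [24]. The point here is that $\mathrm{GKCP}_2$ attains the optimal rate without being designed for them.

### B. Every degree is needed

**Theorem 5.** *Fix $D\ge1$ and $\theta\in(0,1)$. In $\mathbb R^{D+1}$, let $F_0=N(0,\Sigma)$ and $F_1=N(e_{D+1},\Sigma)$, where $\Sigma=\mathrm{diag}(\sigma^2I_D,1)$. As $\sigma\to\infty$, the quantity $m_{D+1}(F_0,F_1,\theta)$ is constant and finite, while $m_D(F_0,F_1,\theta)\to\infty$.*

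### C. The cost of not knowing the distributions

**Theorem 6.** *Fix $\alpha+\beta<1$. There is a sequence $\kappa_D=D^{(1/2-o(1))D}$ with the following property. For each $D$, there is a finitely supported distribution $P$ and, for every sufficiently large $m$, a family of pairs $(F_0,F_1)$ satisfying*
$$(F_0+F_1)/2=P,\qquad m_D(F_0,F_1,1/2)\le m.$$
*Any test with level $\alpha$ under $P^n$ and power $1-\beta$ against every pair in the family, with $\tau=n/2$, requires $n\ge\kappa_Dm$. This holds even if the test sees the raw observations and knows $P$ and $\tau$.*

The proofs of Theorems 5 and 6 are in Appendix D. Together with (4), Theorem 6 shows that the best possible constant is $\exp\{\Theta(D\log D)\}$. It also shows that some restriction on the competitors is necessary: no test is within a fixed factor of all distance-based tests.

## VI. Discussion and Conclusion

The construction of Song and Chen takes the permutation Mahalanobis distance of all one-edge counts. Applying it to counts with at most $D$ edges gives a test that matches every polynomial of that degree, for every pair of distributions. The reason is that exchangeability within the segments reduces the competitors to a space whose dimension is independent of the data, and the permutation distribution standardizes that space exactly.

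Three limitations should be kept in mind. First, the benchmark concerns means and variances of polynomials. It does not cover arbitrary functions of the matrix, and Theorem 4(iii) is likewise a statement about separation. Second, our constants are conservative, so the permutation $p$-value is preferable to $B/S_W$ in practice. We have not studied the tests numerically. Third, the exact exponent of the optimal constant, between $D/2$ and $D$ to first order, remains open.

## Appendix A: Proof of Theorem 1

For a function $h$ on the $j$-subsets of $W$ and a set $A\subset W$, let
$$Q_h(A)=\sum_{S\subset A,\ |S|=j}h(S).$$
Call $h$ *canonical* if $\sum_{S\supset I}h(S)=0$ whenever $|I|=j-1$. The same identity then holds for all $|I|<j$. Write $(a)_j=a(a-1)\cdots(a-j+1)$.

**Lemma 1.** *Let $A$ be a uniform $a$-subset of $W$, and let $h$ be canonical of order $1\le j\le\ell/2$. Then $Q_h(A)$ is orthogonal to $Q_{h'}(A)$ for every $h'$ of lower order, including constants. If $h'$ has order $j$, then*
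$$\mathsf E\,Q_h(A)Q_{h'}(A)=\frac{(a)_j(\ell-a)_j}{(\ell)_{2j}}\sum_Sh(S)h'(S).$$

*Proof.* Let $I\subset T$ with $|T|\le j$. Inclusion–exclusion gives
$$\sum_{S:\,S\cap T=I}h(S)=\sum_{I\subset J\subset T}(-1)^{|J\setminus I|}\sum_{S\supset J}h(S).$$
This is zero if $|T|<j$, and is $(-1)^{j-|I|}h(T)$ if $|T|=j$.

Let $p_i$ be the probability that $A$ contains a given $i$-set. It follows that $\mathsf E\,Q_h(A)I_{T\subset A}=0$ for $|T|<j$. For $|T|=j$,
$$\mathsf E\,Q_h(A)I_{T\subset A}=h(T)\sum_{i=0}^j(-1)^{j-i}\binom jip_{2j-i}.$$
The last sum is the probability that $A$ contains one given $j$-set and avoids a disjoint one. This probability is $(a)_j(\ell-a)_j/(\ell)_{2j}$. ∎

Put $a=t-s$ and $A_a=\pi((s,t])$. A count evaluated at $K^\pi$ is a multilinear polynomial of degree at most $2D$ in the indicators $I_{i\in A_a}$, with coefficients that do not depend on $a$. Thus
$$N_G=\sum_{r=0}^{2D}Q_{w_{G,r}}(A_a)$$
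for fixed functions $w_{G,r}$ on $r$-subsets.

The canonical functions of order $r$ are the orthogonal complement of the functions of the form $S\mapsto\sum_{T\subset S,\,|T|=r-1}w'(T)$. Hence any $w$ of order $r$ satisfies
$$Q_w(A)=Q_h(A)+(|A|-r+1)Q_{w'}(A),$$
with $h$ canonical and with $h,w'$ independent of $A$. Iterating, we obtain spaces $H_1,\dots,H_{2D}$ of canonical functions, independent of $a$, such that $\dim H_j\le2DM_D$ and
$$V_t\subset\mathrm{span}\{1,\ Q_h(A_a):h\in H_1\cup\dots\cup H_{2D}\}.$$

Let $(h_{j,i})_i$ be an orthonormal basis of $H_j$, and set
$$X_j(a)=\sum_i\left\{\frac{Q_{h_{j,i}}(A_a)}{\binom aj}\right\}^2,\qquad v_j(a)=\frac{(a)_j(\ell-a)_j}{(\ell)_{2j}\binom aj^2}.$$
Lemma 1 and (1) give
$$\mathsf EX_j(a)=v_j(a)\dim H_j,\qquad\mathrm{GKCP}_D(t)\le\sum_{j=1}^{2D}\frac{X_j(a)}{v_j(a)}.\tag{5}$$

Given $A_{a+1},A_{a+2},\dots$, the set $A_a$ arises from $A_{a+1}$ by deleting a uniform element. So $Q_h(A_a)/\binom aj$ is a martingale as $a$ decreases, and $X_j$ is a nonnegative submartingale.

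We use Chow's inequality [25]. For a nonnegative submartingale $(Y_i)$ and nonincreasing positive numbers $(c_i)$, it states that
$$x\Pr\Big(\max_ic_iY_i\ge x\Big)\le c_1\mathsf EY_1+\sum_{i\ge2}c_i(\mathsf EY_i-\mathsf EY_{i-1}).$$
The function $v_j(a)$ is proportional to $\binom{\ell-a}j/\binom aj$. It increases as $a$ decreases, and $v_j(n_0)/v_j(\ell-n_0)\le(e\ell/n_0)^{2j}$. Using $1-1/u\le\log u$, we get
$$\mathsf{pr}\left(\max_a\frac{X_j(a)}{v_j(a)}\ge x\right)\le\frac{2DM_D}{x}\{1+2j\log(e\ell/n_0)\}.$$
Take $x=b/(2D)$ and sum over $j$. Since $\sum_{j=1}^{2D}(1+2j)\le8D^2$, the theorem follows from (5). ∎

## Appendix B: Proofs of Theorems 2 and 3

In the next two lemmas, $H_1$ holds, $\tau$ lies in the scan range of $W$, and $\pi$ is a uniform permutation of $W$, independent of the data.

**Lemma 2.** *Let $K$ be equivariant, let $g$ be a polynomial of degree at most $D$, and let $g_0$ be a number with $\Delta=|\mathbb Eg(K)-g_0|>0$. If*
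$$\mathrm{Var}\,g(K)\le\eta\Delta^2,\qquad\mathbb E\{g(K^\pi)-g_0\}^2\le\eta\Delta^2,$$
*then $\mathbb P(S_W<B/\alpha)\le5\eta B/\alpha$.*

*Proof.* Let $\bar g(K)$ be the average of $g(K^\xi)$ over the permutations $\xi$ that preserve each of the four parts at the split $\tau$. The average of a nonconstant monomial is a multiple of the count of its colored multigraph. Therefore $\bar g\in V_\tau$.

Within each part, the observations are identically distributed. So $K^\xi$ has the law of $K$, and $(K^\pi)^\xi$ has the law of $K^\pi$. Consequently $\mathbb E\bar g(K)=\mathbb Eg(K)$, and by Jensen's inequality $\bar g$ satisfies both assumed bounds.

Put $x=1+B/\alpha$. By the inequalities of Chebyshev and Markov, outside an event of probability $4\eta+4\eta x$ we have
$$|\bar g(K)-g_0|\ge\Delta/2,\qquad\mathsf E\{\bar g(K^\pi)-g_0\}^2\le\Delta^2/(4x).$$
Applying (1) to $\bar g-g_0$ then gives $\mathrm{GKCP}_D(\tau)\ge B/\alpha$. Finally, $4+4x\le5B/\alpha$ because $B\ge32$. ∎

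**Lemma 3.** *Let $K$ come from a fixed kernel, and put $\theta=(\tau-s)/\ell$. Suppose that a polynomial $f$ of degree at most $D$ separates $F_0^{a+p}\times F_1^{q+b}$ from $F_0^a\times F_\theta^{p+q}\times F_1^b$ with ratio $\rho$. Let $L$ be a positive integer such that $L(p+q)\le\ell/2$ and the four parts at $\tau$ have sizes at least $La$, $Lp$, $Lq$ and $Lb$. Then*
$$\mathbb P(S_W<B/\alpha)\le\frac{15B}{\alpha L\rho^2}.$$

*Proof.* Form $L$ disjoint blocks, each with $a,p,q,b$ positions from the respective parts. Let $g$ be the average of $f$ over the blocks, and let $g_0$ be the mean of $f$ under the second law. The blocks are independent, so $\mathrm{Var}\,g(K)\le\Delta^2/(L\rho^2)$.

The polynomial $g$ uses $u=L(p+q)$ positions in $W$. After permutation, label each of them according to whether its observation came from $F_0$ or $F_1$. These labels are sampled without replacement. Given the labels, the observations are independent with the indicated laws.

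Relative to independent labels, a label sequence with $i$ occurrences of $F_0$ has likelihood ratio
$$\frac{\Pr\{\mathrm{Bin}(\ell-u,\theta)=\theta\ell-i\}}{\Pr\{\mathrm{Bin}(\ell,\theta)=\theta\ell\}}.$$
The denominator is at least $\{8\ell\theta(1-\theta)\}^{-1/2}$ [26, Lemma 17.5.1]. With $\nu=(\ell-u)\theta(1-\theta)$, Fourier inversion bounds the numerator by
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\nu\sin^2(x/2)}\,dx\le\sqrt{\frac{\pi}{8\nu}}.$$
Since $u\le\ell/2$, the ratio is at most $\sqrt{2\pi}<3$.

With independent labels, the blocks would be independent draws from the second law. Hence $\mathbb E\{g(K^\pi)-g_0\}^2\le3\Delta^2/(L\rho^2)$. Now apply Lemma 2. ∎

*Proof of Theorem 2.* For (i), apply Lemma 2 with $g$ the given polynomial, $g_0=\mathbb Eg(K^\pi)$ and $\eta=\rho^{-2}$. For (ii), apply Lemma 3 with $W=(0,n]$ and $a=b=0$. With the default $n_0$, both segments have length at least $n/20$ and $\log(en/n_0)<4$. So (4) follows from (ii) and (2). ∎

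*Proof of Theorem 3.* The true change-point can be discarded only by a flagged window within distance $80\ell$ of $\tau$ that contains no change. There are at most 400 such windows of each length and at most $\log_2n$ lengths. Their tests are valid, so a union bound proves coverage.

For each power of two $\ell\in[4Lh,n/40]$, choose a window $W_\ell$ of the family with $s+\ell/4\le\tau\le s+3\ell/4$. At $\tau$, its two inner parts have at least $\ell/4\ge Lh$ positions each, and its two outer parts have at least $n/40$ each. Lemma 3 applies with $p=q=h$ and $B\le77D^4M_D$. Thus the probability that some $W_\ell$ is not flagged is at most
$$\frac{15\cdot77\cdot400\,D^4M_D(\log_2n)^2}{\alpha L}\le\beta.$$

Suppose that all of them are flagged, and let $|t-\tau|\ge8Lh$. Let $\ell$ be the largest power of two not exceeding $\min(|t-\tau|,n/40)$. Then $\ell\ge4Lh$ and $\ell\le|t-\tau|\le80\ell$. Hence $W_\ell$ discards $t$. ∎

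## Appendix C: Proof of Theorem 4

We use two standard facts. If $\omega,\omega'$ are independent and uniform on the unit sphere of $\mathbb R^r$, then
$$\mathbb Ee^{x\langle\omega,\omega'\rangle}\le e^{x^2/(2r)}.\tag{6}$$
Also, the power of a test exceeds its level by at most half the square root of the chi-square divergence of the alternative from the null.

*Part (i).* Use $4m$ observations from the first segment and $2m$ from the second. From disjoint subsets, form the following vectors.

- Each of $u$ and $u'$ is the mean of $m$ second-segment observations minus the mean of $m$ first-segment observations.
- Each of $w_1,\dots,w_m$ is a difference of two first-segment observations.

Set
$$S=\frac1m\sum_iw_iw_i^T,\qquad T=\{\mathrm{tr}\,S-2(d-1)\}I-S,\qquad f=u^TTu'.$$
Inner products of differences are linear in the squared distances, so $f$ has degree two.

Under either law in (3), $u$, $u'$ and $T$ are independent. The vectors $u,u'$ have a common mean $\nu$, equal to $0$ under the null and $\mu$ under the alternative, and a common covariance $\Gamma\preceq3\Sigma/m$. Therefore
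$$\mathbb E_0f=0,\qquad\mathbb E_1f=(2\sigma^2-2)\|\mu\|^2\ge\sigma^2\|\mu\|^2,$$
and
$$\mathrm{Var}f=\mathbb E\,\mathrm{tr}(T\Gamma T\Gamma)+2\,\mathbb E\,\nu^TT\Gamma T\nu+\mathrm{Var}(\nu^TT\nu).\tag{7}$$

Decompose $S$ along $v$ and $v^\perp$ into a scalar $x$, a vector $z$ and a matrix $S_\perp$. Put $e=\mathrm{tr}\,S_\perp-2(d-1)$. The corresponding blocks of $T$ are
$$e,\qquad-z,\qquad(x+e)I-S_\perp.$$
Under either law, $w_i$ is an $N(0,2\Sigma)$ vector plus an independent symmetric multiple of $\mu$ with coefficient in $\{-1,0,1\}$. Consequently
$$\mathbb Ee^2\le Cd,\qquad\mathbb Ex^2\le C\sigma^4,\qquad\mathbb E\|z\|^2\le C\sigma^2d,\qquad\mathbb E\|S_\perp\|_F^2\le Cd^2,$$
$$\mathbb E\langle z,\mu\rangle^2\le C\sigma^2\|\mu\|^2,\qquad\mathbb E\|S_\perp\mu\|^2\le Cd\|\mu\|^2.$$

Since $d\le\sigma^4$, the first two terms in (7) are at most $C\sigma^4d/m^2$ and $C\sigma^4\|\mu\|^2/m$. The third is zero under the null. Under the alternative, it is the variance of an average of $m$ independent terms and is at most $C\sigma^4\|\mu\|^4/m$. Thus $f$ separates the laws once $m\ge C\sqrt d/\|\mu\|^2$. The statement about power follows from (4).

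*Part (ii).* The law of the distances is unchanged if $\mu$ is rotated uniformly within $v^\perp$. By (6), the resulting mixture has chi-square divergence from $F_0^n$ at most
$$\exp\left\{\frac{n^2\|\mu\|^4}{2(d-1)}\right\}-1\le e^{n^2/m_*^2}-1.$$
This proves the claim for $n\le m_*$. For $n>m_*$ it is trivial.

*Part (iii).* Let $f$ be the statistic and put $m=p+q$. Let $\gamma_0$ and $\gamma_1$ be the laws of the squared distance between observations from the same group and from different groups. Let $\chi^2$ be the chi-square divergence of $\gamma_1$ from $\gamma_0$, and put $U=\sum_{i<j}\mathrm{Var}_{\gamma_0}\phi_{ij}$.

Under either law in (3), each squared distance follows a mixture of $\gamma_0$ and $\gamma_1$. Hence, by Cauchy–Schwarz,
$$|\mathbb E_1f-\mathbb E_0f|\le\chi\,m\sqrt U.\tag{8}$$

Under the null, condition on the group labels. The second-order Hoeffding components of $f$ are orthogonal, and the one indexed by $(i,j)$ comes from $\phi_{ij}$ alone. When the two labels agree, $\phi_{ij}$ is an even function of $(g_i-g_j)/\sqrt2$, for independent standard Gaussian vectors $g_i,g_j$. Its nonconstant Hermite components have degrees $r\ge2$. Each of its two first-order projections retains a fraction $2^{-r}$ of the variance in degree $r$. So its second-order component retains at least half the variance. The labels agree with probability at least $1/2$, and therefore
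$$\mathrm{Var}_0f\ge U/4.\tag{9}$$

It remains to bound $\chi$. Under $\gamma_0$, the squared distance is $Y=2\sigma^2Z^2+2R$, where $Z$ is standard normal, $R=\|g\|^2$, and $g\sim N_{d-1}(0,I)$ is independent of $Z$. Under $\gamma_1$, only the law of $R$ changes. Its likelihood ratio is
$$\Lambda_\lambda=\mathbb E_\omega\exp\{\sqrt\lambda\,\langle\omega,g\rangle-\lambda/2\},\qquad\lambda=\|\mu\|^2/2,$$
with $\omega$ uniform on the unit sphere. Thus $\chi=\|X\|_2$, where $X=\mathbb E(\Lambda_\lambda-1\mid Y)$.

The Ornstein–Uhlenbeck operator with correlation $3^{-1/2}$ maps $\Lambda_{3\lambda}$ to $\Lambda_\lambda$, and it is a contraction from $L^2$ to $L^4$ [27, Ch. 5]. With (6), this gives
$$\|X\|_4\le\|\Lambda_\lambda-1\|_4\le\|\Lambda_{3\lambda}-1\|_2\le C/m_*.$$

Let $p_r$ be the density of $2\sigma^2Z^2+2r$. The density of $Z^2$ is decreasing, so
$$\|p_r-p_{r'}\|_{L^1}=2\Pr(\sigma^2Z^2\le|r-r'|)\le2\sqrt{|r-r'|}/\sigma.$$
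Since $\mathbb E(\Lambda_\lambda-1)=0$,
$$\|X\|_1=\big\|\mathbb E\{(\Lambda_\lambda-1)(p_R-p_{d-1})\}\big\|_{L^1}\le\frac2\sigma\|\Lambda_\lambda-1\|_2\,\{\mathbb E|R-(d-1)|\}^{1/2}\le\frac{Cd^{1/4}}{\sigma m_*}.$$
Hölder's inequality now yields
$$\chi\le\|X\|_1^{1/3}\|X\|_4^{2/3}\le\frac C{m_*}\left(\frac{\sqrt d}{\sigma^2}\right)^{1/6}.$$
By (8) and (9), separation requires $m\ge1/(2\chi)$. ∎

## Appendix D: Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Use disjoint pairs of observations. Let $u,u'$ be differences between the second and first segments, and let $w_1,\dots,w_D$ be differences within the first. Put
$$f=\det(u,w_1,\dots,w_D)\,\det(u',w_1,\dots,w_D).$$
This is the determinant of a $(D+1)\times(D+1)$ matrix of inner products, so it has degree $D+1$ in the squared distances. Its null mean is zero. Its mean under the alternative is $\mathbb E\det(e_{D+1},w_1,\dots,w_D)^2>0$.

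Under both laws, changing $\sigma$ only multiplies $f$ by $\sigma^{2D}$. The separation ratio is therefore a positive constant. Averaging over finitely many independent copies shows that $m_{D+1}$ is bounded uniformly in $\sigma$. Being integer-valued, it takes only finitely many values, and it is in this sense that we use the word "constant" in the theorem: $m_{D+1}$ is at most a finite constant that does not depend on $\sigma$.

Now fix $p,q$ and divide the squared distances by $\sigma^2$. Under both laws in (3), all their joint moments converge to those of the squared distances among $p+q$ independent $N_D(0,I)$ vectors.

No nonconstant polynomial of degree at most $D$ is almost surely constant under this limit. Indeed, the squared distances are related by an invertible linear map to the Gram matrix of the differences from the first point. The second fundamental theorem for the orthogonal group [28, Ch. II] states that the polynomial relations among inner products of vectors in $\mathbb R^D$ are generated by minors of order $D+1$. There is therefore no nonzero relation of degree at most $D$.

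It follows that the covariance matrix of the nonconstant monomials of degree at most $D$ has a positive definite limit. The difference of their mean vectors under the two laws tends to zero. Hence the best separation ratio tends to zero for each fixed $p,q$, which proves $m_D\to\infty$. ∎

*Proof of Theorem 6.* Let $G_1,\dots,G_R$ list, up to isomorphism, the connected simple graphs with between $1$ and $D$ edges, in nondecreasing order of their numbers of edges. For large $D$, take $v=\lceil D/\log D\rceil$ and add edges to a fixed path on $v$ vertices. This shows that
$$R\ge\frac1{v!}\binom{\binom{v-1}2}{D-v+1}=D^{(1-o(1))D}.\tag{10}$$

*Step 1: a large space of features.* Let $\Omega$ be the vertex set of the disjoint union of the $G_i$, and let $P$ be uniform on $\Omega$. Let $A$ be a symmetric matrix on $\Omega$ with zero diagonal. For a rooted loopless multigraph $G$ with at most $D$ edges and no isolated vertices, define
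$$w_G(x)=\mathbb E\prod_{uv\in E(G)}A_{X_uX_v}.$$
Here the root variable equals $x$, and the other variables are independent with law $P$.

First let $A$ be the adjacency matrix of the union. By Möbius inversion over identifications of vertices [29, Sec. 5.2], the span of the $w_G$ contains the injective rooted counts. Identifications preserve the number of edges, and those that create loops contribute zero.

Choose a root in each $G_i$. The injective count of $G_i$ at the root of $G_j$ is zero for $i>j$ and positive for $i=j$. So the span has dimension at least $R$.

This means that a certain minor, which is a polynomial in the off-diagonal entries of $A$, is not identically zero. Squared-distance matrices of $|\Omega|$ points contain an open neighborhood of the matrix of a regular simplex. Thus the minor is nonzero for some Euclidean configuration. Fix one, and identify $\Omega$ with it. The centered functions $w_G-\mathbb E_Pw_G$ span a subspace $\mathcal U\subset L^2(P)$ of dimension $r\ge R-1$.

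*Step 2: the alternatives and the oracle.* Put $m'=\lfloor m/(4D)\rfloor$ and $\varepsilon=1/\sqrt{m'}$. For each unit vector $u\in\mathcal U$, define
$$F_0=(1-\varepsilon u)P,\qquad F_1=(1+\varepsilon u)P.$$
For large $m$, these are probability distributions.

There is a polynomial $\psi(x_1,\dots,x_{2D})$ of degree at most $D$ in the squared distances whose integral over $x_2,\dots,x_{2D}$ with respect to $P$ is $u(x_1)$. It can be chosen linearly in $u$, and hence bounded uniformly over the unit sphere of $\mathcal U$.

Divide each of two segments of length $2Dm'$ into $2D$ groups of size $m'$. Let $\hat P_{0,i}$ and $\hat P_{1,i}$ be their empirical measures. Set
$$\nu_1=\frac{\hat P_{1,1}-\hat P_{0,1}}2,\qquad\nu_i=\frac{\hat P_{1,i}+\hat P_{0,i}}2\quad(i\ge2),\qquad f=\int\psi\,d\nu_1\cdots d\nu_{2D}.$$
Then $f$ has degree at most $D$, with $\mathbb E_0f=0$ and $\mathbb E_1f=\varepsilon$.

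Under either law, the measures $\nu_i$ are independent. In total variation norm, $\mathbb E\|\nu_1\|^2=O(\varepsilon^2)$ and $\mathbb E\|\nu_i-P\|^2=O(\varepsilon^2)$ for $i\ge2$. The constants depend only on the fixed configuration. Thus $f-\int u\,d\nu_1$ has $L^2$ norm $O(\varepsilon^2)$, while
$$\mathrm{Var}\int u\,d\nu_1\le\frac1{2m'}=\frac{\varepsilon^2}2.$$
For large $m$, both standard deviations of $f$ are therefore at most $\varepsilon$. This proves $m_D\le4Dm'\le m$.

*Step 3: any single test.* Draw $u$ uniformly from the unit sphere of $\mathcal U$. By (6), the chi-square divergence of the resulting mixture of alternatives from $P^n$ is
$$\mathbb E\{1+\varepsilon^2\langle u,u'\rangle\}^n-1\le\exp\{n^2\varepsilon^4/(2r)\}-1.$$
Level $\alpha$ and power $1-\beta$ therefore require
$$n\ge c_{\alpha,\beta}\sqrt r\,m'\ge c_{\alpha,\beta}\frac{\sqrt{R-1}}{8D}\,m.$$
Now (10) completes the proof. ∎
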